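# A SHORT ANALYSIS OF HASHIM'S ALGORITHM FOR GENERAL QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hashim extended the Dantzig-Wolfe method to quadratic programs with an arbitrary symmetric Hessian. His main theorem gives the change in the objective during a non-complementary iteration. We obtain it from one application of the chain rule. A symmetry identity then replaces his two theorems on iterations that leave the objective constant, and strengthens them. This gives a short, complete proof that the method, started at a feasible complementary tableau, stops at a Kuhn-Tucker (KT) point if the objective is bounded below on the feasible set and degenerate cycling does not occur.

## 1. Introduction

We consider the problem

$$\text{minimize } f(x)=\tfrac12x^TGx+g^Tx\quad\text{subject to}\quad A^Tx\ge b, \tag{1.1}$$

with $n$ variables and $m$ constraints. The matrix $G$ is symmetric and may be indefinite or singular.

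For convex $f$, pivoting methods for (1.1) go back to Wolfe [8] and Dantzig [1]. Van de Panne and Whinston [7] used symmetry properties of the tableaux to simplify the convergence proof. Methods for nonconvex $f$ were given by Fletcher [2] and Keller [6], among others. Gill and Wong [4] gave a simpler analysis of a reformulation of Fletcher's method. They control the inertia of the KT matrices and also treat second-order conditions, which we do not.

Hashim [5] adapts the Dantzig-Wolfe method to general $G$ by letting an entering multiplier move in either direction. His main result, Theorem 3.1 of [5], is the formula for $f$ that determines the direction. It is proved by partitioning the inverse of a KT matrix and eliminating by blocks, in equations (3.12)–(3.38) of that paper. Two further theorems, proved in (3.39)–(3.49), concern moves along which $f$ is constant.

The closest work to the present argument is that of Forsgren, Gill and Wong [3] on convex problems. Their Proposition 2.2 reduces the curvature along a search direction to a product involving one primal-dual pair. That calculation does not need convexity. Together with a calculation of the slope and Taylor's formula, it would already shorten Hashim's proof. We use the same cancellation, but apply it to the derivative along the whole line, so that no curvature calculation is needed.

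The larger saving is in showing that the method can always continue. In [3] this is done by following two KT matrices through singular and nonsingular cases, using semidefiniteness (Propositions 2.3, 2.4 and A.5). Here it follows from one scalar identity between consecutive moves, valid for every symmetric $G$. No inverse matrix is computed, and neither definiteness nor inertia enters.

The two facts we use are classical. One is that multipliers measure the sensitivity of $f$ to the slacks. The other is the symmetry underlying the tableaux of [6] and [7]. Our contribution is the short deduction of Hashim's results from them.

Section 2 records these facts. Section 3 describes the method and proves the theorems, and Section 4 lists the resulting algorithm. No result from the references is assumed.

## 2. Preliminaries

With multipliers $\lambda$ and slacks $v$, the KT conditions consist of the linear equations

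$$Gx+g=A\lambda,\qquad v=A^Tx-b, \tag{2.1}$$

together with $v\ge0$, $\lambda\ge0$ and $\lambda^Tv=0$.

A *tableau* is specified by $n+m$ *basic* variables, including all of $x$, whose columns in (2.1) are linearly independent. Its *basic solution* is obtained by setting the other $m$ variables to zero. The tableau is *feasible* if this solution has $v\ge0$. Two kinds of tableau will occur.

- In a *complementary* tableau, each pair $(\lambda_i,v_i)$ has exactly one basic member.
- In a tableau of *type* $(q,p)$, both $\lambda_q$ and $v_q$ are basic, both $\lambda_p$ and $v_p$ are nonbasic, and every other pair has exactly one basic member.

Give one nonbasic variable, called the *driving* variable, the value $s$, and hold the other nonbasic variables at zero. The solutions of (2.1) then form a line

$$(x,\lambda,v)(s)=(x,\lambda,v)(0)+s\,(\Delta x,\Delta\lambda,\Delta v),$$

whose direction satisfies $G\Delta x=A\Delta\lambda$ and $\Delta v=A^T\Delta x$.

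A basic variable $y$ with $\Delta y\ne0$ can be exchanged with the driving variable. Indeed, when the driving column is expanded in the basic columns, the column of $y$ has the nonzero coefficient $-\Delta y$. The new basic solution is the point of the line at which $y=0$.

On such a line, the chain rule and (2.1) give

$$\frac{d}{ds}f(x(s))=(Gx(s)+g)^T\Delta x=\lambda(s)^TA^T\Delta x=\lambda(s)^T\Delta v. \tag{2.2}$$

If $\Delta$ and $\Delta'$ are the directions of two such lines, then $\Delta\lambda^T\Delta'v=(A\Delta\lambda)^T\Delta'x=\Delta x^TG\,\Delta'x$. The last expression is symmetric in the two directions, so

$$\Delta\lambda^T\Delta'v=\Delta'\lambda^T\Delta v. \tag{2.3}$$

## 3. The Method

The method of [5] starts at a feasible complementary tableau. Whenever such a tableau has $\lambda\ge0$, it gives a KT point and the method stops. Otherwise an index $q$ with $\lambda_q<0$ is chosen, and the driving variable is $v_q$. Hashim takes the most negative multiplier, but any negative one will do. The index $q$ is kept until the next complementary tableau. At a tableau of type $(q,p)$ the driving variable is $\lambda_p$.

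In both cases put

$$\alpha=\Delta v_q,\qquad \beta=\Delta\lambda_q,\qquad
\sigma=\begin{cases}\operatorname{sign}\alpha&\text{if }\alpha\ne0,\\ \operatorname{sign}\beta&\text{if }\alpha=0,\ \beta\neq0.\end{cases} \tag{3.1}$$

In the notation of [5], $\alpha=-d_{v_q}$ and $\beta=-d_{\lambda_q}$. At a complementary tableau $\alpha=1$. Theorem 3.3 will show that $\alpha=\beta=0$ never occurs.

A *move* sets $s=\sigma\theta$ and raises $\theta$ from zero until one of the following happens.

1. The multiplier $\lambda_q$ reaches zero. It is exchanged with the driving variable, and the new tableau is complementary.
2. A basic slack $v_p$ with $p\ne q$ and $\sigma\Delta v_p<0$ reaches zero. It is exchanged with the driving variable, and the new tableau has type $(q,p)$. We say that $v_p$ *blocks* the move.

In a tie the first event has priority, so every move begins with $\lambda_q<0$. The final value of $\theta$ is the *length* of the move.

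Let $J$ be the set of indices $i\ne q$ for which $v_i$ is nonbasic. For either kind of tableau, the variables held at zero along the line are

$$v_i\quad(i\in J),\qquad\qquad \lambda_i\quad(i\notin J\cup\{q\}). \tag{3.2}$$

A move blocked by $v_p$ adds the new index $p$ to $J$.

We can now state the main theorem. Taking $s=\lambda_{p_r}$, after successive blocks by $v_{p_1},\dots,v_{p_r}$, gives Theorem 3.1 of [5] for every $r\ge1$.

**Theorem 3.1.** *At a complementary tableau with driving variable $v_q$, or a tableau of type $(q,p)$ with driving variable $\lambda_p$, we have for all real $s$*

$$f(x(s))=f(x(0))+\alpha\left(\lambda_q(0)s+\tfrac12\beta s^2\right), \tag{3.3}$$

$$\lambda_q(s)=\lambda_q(0)+\beta s,\qquad v_q(s)=v_q(0)+\alpha s. \tag{3.4}$$

We first draw the consequence that explains the choice of $\sigma$.

**Theorem 3.2.** *A move from a feasible tableau with $\lambda_q<0$ and $(\alpha,\beta)\ne(0,0)$ preserves feasibility and does not increase $f$. If $\alpha\ne0$ and the length is positive, $f$ decreases strictly. If the move never ends, $f$ is unbounded below on the feasible set.*

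**Proof.** Since $\sigma\alpha=|\alpha|$, the slack $v_q$ does not decrease. The blocking rule keeps the other slacks nonnegative. By Theorem 3.1,

$$\frac{df}{d\theta}=|\alpha|\,\lambda_q,$$

and $\lambda_q<0$ before the end of the move. This proves the first two assertions.

If the move never ends, then $\lambda_q$ never reaches zero, so $\sigma\beta\le0$. By (3.1) this forces $\alpha\ne0$. Hence $df/d\theta\le|\alpha|\lambda_q(0)<0$ along an entire feasible ray. ∎

**Proof of Theorem 3.1.** Equations (3.4) restate the definitions of $\alpha$ and $\beta$. By (3.2), each $i\ne q$ has $\Delta v_i=0$ or $\lambda_i(s)\equiv0$. Thus only one term survives in (2.2):

$$\frac{d}{ds}f(x(s))=\lambda_q(s)\,\Delta v_q=\alpha\,(\lambda_q(0)+\beta s).$$

Integration gives (3.3). ∎

It remains to show that $\sigma$ is defined after a block.

**Theorem 3.3.** *Suppose that a move with direction $\Delta$ and coefficients $\alpha,\beta$ is blocked by $v_p$. The coefficients $\alpha',\beta'$ at the next tableau satisfy*

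$$\beta\alpha'-\alpha\beta'=\Delta v_p. \tag{3.5}$$

*If $\alpha'=0$, then $\alpha\ne0$ and $\beta'>0$.*

**Proof.** Apply (2.3) to $\Delta$ and the next direction $\Delta'$. By (3.2), for each $i\ne p,q$ the same member of $(\lambda_i,v_i)$ is held at zero on both lines. These indices contribute nothing to either side. At the index $p$ we have $\Delta\lambda_p=0$ and $\Delta'\lambda_p=1$. Hence (2.3) reads

$$\beta\alpha'=\beta'\alpha+\Delta v_p,$$

which is (3.5). If $\alpha'=0$, multiplying by $\sigma$ gives $|\alpha|\beta'=-\sigma\Delta v_p>0$. ∎

This contains Theorems 3.3 and 3.4 of [5]. When $\alpha'=0$, the former gives $\beta'\ne0$ under the additional hypothesis $\alpha\neq0$, and the latter gives $\beta'>0$ after the first block. Equation (3.47) of [5] is the case $\alpha'=0$ of (3.5).

We say that the method *cycles degenerately* if it runs forever and, from some iteration on, every move from a complementary tableau has length zero. A move of length zero requires a basic slack equal to zero. Such cycling is therefore excluded by the usual non-degeneracy assumption that the basic slacks are positive, even if this is assumed only at the complementary tableaux visited.

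**Theorem 3.4.** *Let $f$ be bounded below on the feasible set, and start the method at a feasible complementary tableau. Every move is well defined and has finite length, and complementarity is always restored within $m$ moves. Unless it cycles degenerately, the method stops at a KT point after finitely many moves.*

**Proof.** We have $(\alpha,\beta)\ne(0,0)$ at a complementary tableau because $\alpha=1$, and after a block by Theorem 3.3. By induction and Theorem 3.2, every move is defined, ends at a feasible tableau, and does not increase $f$. Each block enlarges $J$, and $|J|\le m-1$, so complementarity returns within $m$ moves.

Suppose that the method never stops. There are finitely many tableaux, so the non-increasing sequence of values of $f$ is eventually constant. From then on, Theorem 3.2 with $\alpha=1$ shows that every move from a complementary tableau has length zero. This is degenerate cycling. ∎

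## 4. The Algorithm

By Theorem 3.3, the case $\alpha=0$, $\beta<0$ in Hashim's sign rule never arises. The driving variable is therefore decreased exactly when $\alpha<0$, and the same iterates are produced by the following steps.

**(a)** Take a feasible complementary tableau.

**(b)** If $\lambda\ge0$, stop: $x$ is a KT point. Otherwise choose $q$ minimizing $\lambda_q$, and make $v_q$ the driving variable.

**(c)** Compute the direction $\Delta$. Set $\sigma=-1$ if $\Delta v_q<0$, and $\sigma=1$ otherwise.

**(d)** Compute

$$\theta_1=\begin{cases}-\lambda_q/(\sigma\Delta\lambda_q)&\text{if }\sigma\Delta\lambda_q>0,\\ \infty&\text{otherwise,}\end{cases}
\qquad
\theta_2=\min_{i:\ \sigma\Delta v_i<0}\frac{v_i}{-\sigma\Delta v_i},$$

where an empty minimum is $\infty$. If both are infinite, stop: $f$ is unbounded below on the feasible set.

**(e)** If $\theta_1\le\theta_2$, exchange $\lambda_q$ with the driving variable and return to (b).

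**(f)** Otherwise let $p$ attain $\theta_2$. Exchange $v_p$ with the driving variable, make $\lambda_p$ the new driving variable, and return to (c).

Any vertex of the feasible set supplies a tableau for step (a). Choose $n$ active constraints whose normals form a nonsingular matrix $A_1$. Take as basic the vector $x$, the multipliers of these constraints, and the slacks of the others. Then $A_1^T$ determines $x$, and hence $v$, while $A_1$ determines the basic multipliers. The basic columns are thus independent for every $G$.
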